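# A Short Proof of the Efficient Learnability of Output Tier-Based Strictly 2-Local Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Burness and McMullin (2019) showed that the total Output Tier-based Strictly 2-Local (OTSL$_2$) functions can be learned in polynomial time and data without prior knowledge of the tier. This paper gives a short, self-contained proof for their algorithm, based on the fact that a step which writes nothing on the tier changes nothing about the future. The canonical tier comes out of the proof and needs no theory beforehand. For fixed alphabets the bounds are quadratic time and linear data, and both remain polynomial when the alphabets vary.

## 1 Introduction

This paper revisits the learnability of the OTSL$_2$ functions. A transducer for such a function remembers only the last symbol it has written from a distinguished subset of the output alphabet, called the tier. We give a simpler proof that the OTSL$_2$ Function Inference Algorithm (OTSL2FIA) of Burness and McMullin (2019; henceforth BM) efficiently recovers both a tier and a transducer from input-output pairs.

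Strictly Local functions model phonological processes whose trigger and target are a bounded distance apart, and they have efficient learners (Chandlee et al., 2014, 2015). Processes such as sibilant harmony respect no such bound, but they become local once irrelevant segments are ignored. Heinz et al. (2011) formalized this idea for stringsets, and Jardine and Heinz (2016) learned the tier of a stringset by deleting symbols from the full alphabet. Tier-based functions are studied by BM and by Hao and Bowers (2019).

BM's proof first shows that tiers are closed under union, so that there is a canonical one. It then shows that any larger hypothesis contains a refutable symbol, and that a suitable sample supplies the refutation. Five further statements, including the correctness of the final transducer, rely on proofs to be adapted from Chandlee et al. (2015). Later work treats several tiers (Burness and McMullin, 2021a) and lowers the time bound from quintic to quadratic with a prefix tree transducer (Burness and McMullin, 2021b).

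The proof below fixes no target tier. It uses one small set of inputs, the *kernel*, and shows that this set represents every input under every tier hypothesis the learner can hold. That single lemma gives the correctness of both the tier and the transducer. No earlier result is assumed.

The algorithm and the notion of a support are due to BM, and the transducer construction goes back to Chandlee et al. (2015). Kernels are a standard device (Oncina et al., 1993). The view of non-tier symbols as loops is familiar from stringsets (Lambert and Rogers, 2020). What this paper adds is Lemma 3, the argument built on it, and a proof of Lemma 2.

Sections 2 and 3 give the definitions, and Section 4 proves the two key properties. Section 5 states the algorithm and proves the theorem. Section 6 compares the argument with earlier ones, and Section 7 sums up.

## 2 Preliminaries

### 2.1 Strings and sets

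The input and output alphabets $\Sigma$ and $\Delta$ are finite and nonempty, and $\lambda$ is the empty string. If $w=uv$, then $u^{-1}w=v$. The longest common prefix of a set $X$ is $\mathtt{lcp}(X)$, with $\mathtt{lcp}(\emptyset)=\lambda$. Input strings are ordered by length and then alphabetically, and *earlier* always refers to this order. If $v$ is earlier than $w$, then $vy$ is earlier than $wy$.

### 2.2 Functions and transducers

Throughout, $f:\Sigma^*\to\Delta^*$ is a total function.

**Definition 1. (Tails and contributions)** *For $w,y\in\Sigma^*$ and $a\in\Sigma$, let*

$$f^p(w)=\mathtt{lcp}(f(w\Sigma^*)),\qquad f_w(y)=f^p(w)^{-1}f(wy),$$

$$\mathtt{cont}(a,w)=f^p(w)^{-1}f^p(wa),\qquad \mathtt{cont}(\ltimes,w)=f_w(\lambda).$$

*Strings $v$ and $w$ are* tail-equivalent*, written $v\sim w$, if $f_v=f_w$. They* have the same contributions *if $\mathtt{cont}(x,v)=\mathtt{cont}(x,w)$ for all $x\in\Sigma\cup\{\ltimes\}$.*

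The definitions give $\mathtt{cont}(a,w)=\mathtt{lcp}(f_w(a\Sigma^*))$ and $f_w(ay)=\mathtt{cont}(a,w)f_{wa}(y)$. Hence:

> **(1)** If $v\sim w$, then $v$ and $w$ have the same contributions, and $va\sim wa$ for all $a\in\Sigma$.

A *delimited subsequential finite state transducer* (DSFST) deterministically reads $\rtimes w\ltimes$. A transition $(q,x,u,r)$ reads the symbol $x$, writes the string $u$, and moves from $q$ to $r$. The initial state $q_0$ is left on $\rtimes$ and never re-entered, and the final state $q_f$ is entered on $\ltimes$ and never left. The *size* of a DSFST is its number of states and transitions plus the total length of its transition outputs. A DSFST for $f$ is *onward* if it has written $f^p(w)$ after reading $\rtimes w$, for every $w$.

> **(2)** Two inputs that lead a DSFST for $f$ to the same state are tail-equivalent.

Indeed, if $h(y)$ is the output on $y\ltimes$ from that state, then $f_w(y)=\mathtt{lcp}(h(\Sigma^*))^{-1}h(y)$ for any $w$ leading there.

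## 3 Output Tier-based Strictly 2-Local functions and transducers

For $\Theta\subseteq\Delta$, let $\mathtt{Suff}_\Theta(u)$ be the last symbol of $u$ that lies in $\Theta$, or $\lambda$ if there is none. The *$\Theta$-label* of an input $w$ is $[w]_\Theta=\mathtt{Suff}_\Theta(f^p(w))$. Thus:

> **(3)** $[wa]_\Theta=\mathtt{Suff}_\Theta([w]_\Theta\cdot\mathtt{cont}(a,w))$.

**Definition 2. (OTSL$_2$ function)** *A set $\Theta\subseteq\Delta$ is a* 2-tier *for $f$ if $[v]_\Theta=[w]_\Theta$ implies $v\sim w$. The function $f$ is OTSL$_2$ if it has a 2-tier.*

**Definition 3. (OTSL$_2$ transducer)** *An onward DSFST is OTSL$_2$ for $\Theta$ if its states other than $q_0,q_f$ lie in $\Theta\cup\{\lambda\}$, its initial transition has the form $(q_0,\rtimes,u,\mathtt{Suff}_\Theta(u))$, and its transitions on $a\in\Sigma$ have the form $(q,a,u,\mathtt{Suff}_\Theta(qu))$.*

The next lemma is the usual construction (compare BM, Theorem 2 and the proof of Lemma 5).

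**Lemma 1. (Contribution test)** *Suppose that inputs with equal $\Theta$-labels always have the same contributions. Then $\Theta$ is a 2-tier, and the transitions*

$$(q_0,\rtimes,f^p(\lambda),[\lambda]_\Theta),\quad ([w]_\Theta,a,\mathtt{cont}(a,w),[wa]_\Theta),\quad ([w]_\Theta,\ltimes,\mathtt{cont}(\ltimes,w),q_f),$$

*for $w\in\Sigma^*$ and $a\in\Sigma$, form an OTSL$_2$ transducer $\mathcal T_\Theta$ that computes $f$.*

*Proof.* By the hypothesis and (3), the machine is deterministic and its transitions have the required form. By induction on $w$, reading $\rtimes w$ writes $f^p(w)$ and leads to $[w]_\Theta$. So the machine computes $f$ and is onward, and $\Theta$ is a 2-tier by (2). □

By (1), every 2-tier satisfies the hypothesis of Lemma 1. Conversely, an OTSL$_2$ transducer for $f$ is in state $[w]_\Theta$ after $\rtimes w$, so $f$ is OTSL$_2$ by (2). The two definitions therefore describe the same total functions.

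## 4 Two properties of OTSL$_2$ functions

From now on, $f$ is OTSL$_2$. Both properties come from the following consequence of (3) and Definition 2.

> **(4)** If $\Omega$ is a 2-tier and $\mathtt{cont}(a,w)$ contains no symbol of $\Omega$, then $wa\sim w$.

The first property lets a learner compute $f^p$ exactly from finite data. A *support* for $w$ is a set $X\subseteq w\Sigma^*$ that contains $w$ and, for each $a\in\Sigma$, some string with prefix $wa$.

**Lemma 2. (Supports)** *If $X$ is a support for $w$, then $\mathtt{lcp}(f(X))=f^p(w)$.*

*Proof.* Certainly $f^p(w)$ is a prefix of $\mathtt{lcp}(f(X))$. Suppose it is a proper prefix. Then there is a $d\in\Delta$ such that $f_w(y)$ begins with $d$ whenever $wy\in X$. By the definition of $f^p$, some $f_w(y)$ does not begin with $d$. Take a shortest such $y$. Since $w\in X$, we have $y=az$ for some $a\in\Sigma$.

If $\mathtt{cont}(a,w)\neq\lambda$, then all strings in $f_w(a\Sigma^*)$ begin with the same symbol, which is $d$ because $X$ meets $wa\Sigma^*$. If $\mathtt{cont}(a,w)=\lambda$, then $f_w(az)=f_{wa}(z)=f_w(z)$ by (4), and this begins with $d$ because $z$ is shorter than $y$. Both cases contradict the choice of $y$. □

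The second property says which inputs a learner needs to see. Let $E$ consist of the earliest string of each tail-equivalence class, so that $\lambda\in E$. The *kernel* is

$$K=\{\lambda\}\cup E\Sigma .$$

It depends only on $f$, and not on a tier.

**Lemma 3. (Representatives)** *Let $\Theta\subseteq\Delta$ contain a 2-tier, and let $w\in\Sigma^*$. The earliest string $r$ with $r\sim w$ and $[r]_\Theta=[w]_\Theta$ belongs to $K$.*

*Proof.* We may assume $r=va$ with $a\in\Sigma$. If $\mathtt{cont}(a,v)$ had no symbol of $\Theta$, then $[v]_\Theta=[r]_\Theta$ by (3) and $v\sim r$ by (4), although $v$ is earlier than $r$. So it has such a symbol, and the last one is $[r]_\Theta$.

Take $e\in E$ with $e\sim v$. By (1), $ea\sim r$ and $\mathtt{cont}(a,e)=\mathtt{cont}(a,v)$, so $[ea]_\Theta=[r]_\Theta$. If $e\neq v$, then $ea$ would be earlier than $r$. Hence $r=ea\in K$. □

## 5 Learning OTSL$_2$ functions

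### 5.1 Learning paradigm

The criterion is the one BM use (Gold, 1967; de la Higuera, 1997). A *sample* for $f$ is a finite set $S$ of pairs $(w,f(w))$, and its size $|S|$ is the total length of the strings in these pairs. A sample is *characteristic* for a learner if the learner returns a representation of $f$ on every sample for $f$ that includes it. The representations here are OTSL$_2$ transducers.

**Definition 4. (Identification in polynomial time and data)** *A learner identifies a class in polynomial time and data if it runs in time polynomial in the size of its sample, and every function in the class with a representation of size $n$ has a characteristic sample whose size is bounded by a fixed polynomial in $n$.*

### 5.2 Building a transducer from a tier

The learner estimates $f^p$ by

$$g(w)=\mathtt{lcp}(\{u\mid (z,u)\in S\text{ and }w\text{ is a prefix of }z\}).$$

Given a tier, it builds a transducer breadth-first.

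> **Algorithm 1:** `build_fst`$(S,\Theta)$
>
> 1. Let $q=\mathtt{Suff}_\Theta(g(\lambda))$ and add the transition $(q_0,\rtimes,g(\lambda),q)$. Store the string $\lambda$ for $q$, and put $q$ in a first-in first-out queue.
> 2. While the queue is nonempty, remove its first state $q$, with stored string $s$, and do the following.
>    - For each $a\in\Sigma$ in alphabetical order such that $sa$ is a prefix of a sample input, let $r=\mathtt{Suff}_\Theta(g(sa))$ and add $(q,a,g(s)^{-1}g(sa),r)$. If $r$ is new, store $sa$ for it and enqueue it.
>    - If $s$ is a sample input, add $(q,\ltimes,g(s)^{-1}f(s),q_f)$.
> 3. Return the resulting transducer.

### 5.3 Finding a 2-tier

Call $w$ *supported* if the sample inputs with prefix $w$ form a support for $w$. The *observed contributions* of a supported $w$ are $g(w)^{-1}f(w)$ for $\ltimes$, and $g(w)^{-1}g(wa)$ for each $a$ such that $wa$ is also supported.

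A symbol $c\in\Theta$ is *in conflict* if two supported strings $v,w$ with $\mathtt{Suff}_\Theta(g(v))=\mathtt{Suff}_\Theta(g(w))=c$ have different observed contributions for the same $x\in\Sigma\cup\{\ltimes\}$.

> **Algorithm 2:** OTSL2FIA
>
> 1. Compute $g(w)$ and the observed contributions for each supported $w$.
> 2. Set $\Theta=\Delta$. Sweep repeatedly through $\Theta$, deleting any symbol found to be in conflict for the current $\Theta$. Stop when every remaining symbol has been tested against the current $\Theta$ and kept.
> 3. Return `build_fst`$(S,\Theta)$.

The support test is the one BM specify in the proof of their Lemma 7. Their pseudocode leaves out the condition that $w$ itself be a sample input, and Section 6 shows that the theorem needs it.

### 5.4 Theoretical results

BM treat the alphabets as fixed. In the bounds below, the constants hidden by $\mathcal O$ are polynomial in $\mathtt{card}(\Sigma)$ and $\mathtt{card}(\Delta)$.

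**Lemma 4. (Polynomial time)** *The OTSL2FIA runs in time $\mathcal O(m^2)$, where $m=|S|+1$.*

*Proof.* One pass through $S$, in time $\mathcal O(m)$, computes $g(w)$ and decides whether $w$ is supported. Only the at most $m$ sample inputs can be supported, so step 1 needs $\mathcal O(m)$ passes. Step 2 makes at most $\mathtt{card}(\Delta)+1$ sweeps, since every sweep but the last deletes a symbol. Each conflict test scans $\mathcal O(m)$ strings of length at most $m$. Step 3 makes $\mathcal O(1)$ passes for each of at most $\mathtt{card}(\Delta)+1$ states. □

**Definition 5. (Seed)** *A sample* contains a seed *if every string in $K\cup K\Sigma$ is supported.*

Enlarging a sample preserves this property.

**Lemma 5. (Tier convergence)** *If $S$ contains a seed, then step 2 ends with a 2-tier that contains every 2-tier for $f$.*

*Proof.* By Lemma 2, $g=f^p$ on supported strings, so step 2 only compares true labels and true contributions.

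Let $\Omega$ be any 2-tier. When $\Omega\subseteq\Theta$, a $\Theta$-label that lies in $\Omega\cup\{\lambda\}$ is also the $\Omega$-label of the same string. So Definition 2 and (1) give:

> **(5)** If $\Omega\subseteq\Theta$ and $[v]_\Theta=[w]_\Theta\in\Omega\cup\{\lambda\}$, then $v$ and $w$ have the same contributions.

Thus no symbol of $\Omega$ is in conflict while $\Omega\subseteq\Theta$. This inclusion holds at the start, so it holds throughout.

Now let $\Theta$ be the final set, and suppose $[v]_\Theta=[w]_\Theta=c$. By Lemma 1, it suffices to show that $v$ and $w$ have the same contributions. If $c=\lambda$, this is (5). Otherwise, Lemma 3 and (1) let us assume $v,w\in K$. All their contributions are then observed, and they agree because $c$ is not in conflict. □

**Lemma 6. (Transducer convergence)** *If $S$ contains a seed and $\Theta$ is a 2-tier, then* `build_fst`$(S,\Theta)$ *returns $\mathcal T_\Theta$.*

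*Proof.* Imagine running Algorithm 1 on the whole graph of $f$, where $g=f^p$. This run is a breadth-first search of $\mathcal T_\Theta$, all of whose states are reachable, so it returns $\mathcal T_\Theta$. It stores for each state the earliest string with that label, because it examines strings in increasing order and every prefix of such an earliest string is earliest for its own label.

A string that is earliest for its label is its own representative in Lemma 3, so it lies in $K$. The imagined run therefore consults only strings in $K\cup K\Sigma$. These are inputs of $S$, and the estimate $g$ computed from $S$ equals $f^p$ on them by Lemma 2. Hence the run on $S$ is the same, step for step. □

**Lemma 7. (Polynomial data)** *The sample with input set $E\Sigma^{\le3}$ contains a seed. If some DSFST of size $n$ computes $f$, this sample has size at most $16\,\mathtt{card}(E)\,\mathtt{card}(\Sigma)^3\,n$, where $\mathtt{card}(E)\le\min(n,\mathtt{card}(\Delta)+1)$.*

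*Proof.* The first claim holds because $K\cup K\Sigma\subseteq E\Sigma^{\le2}$. Distinct members of $E$ lead to distinct states by (2), and have distinct labels for any 2-tier. This gives the bound on $\mathtt{card}(E)$.

For $e\in E$, the run on $\rtimes e$ repeats no state, since cutting out a loop would give an earlier tail-equivalent string by (2). So for $w\in E\Sigma^{\le3}$, the run on $\rtimes w\ltimes$ uses each transition at most four times, and $|w|+|f(w)|\le4n$. There are at most $4\,\mathtt{card}(E)\,\mathtt{card}(\Sigma)^3$ such $w$. □

**Theorem 1.** *The class of total OTSL$_2$ functions is identified by the OTSL2FIA in polynomial time and data. The time is $\mathcal O(m^2)$ and the characteristic sample has size $\mathcal O(n)$. On every sample that includes it, the learner returns the transducer $\mathcal T_\Theta$ for the largest 2-tier $\Theta$ of the target.*

*Proof.* Lemma 4 bounds the time. Every sample that includes the one in Lemma 7 contains a seed, so Lemmas 5 and 6 apply to it. □

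**Remark 1.** Without a seed, the returned machine may be partial or not onward, here as in BM. If every hypothesis must lie in the class, a fixed transducer can be returned in those cases, which are easy to detect. Transitions on $\Sigma$ with empty output are loops. So a total machine of this form is onward exactly when each state other than $q_0,q_f$ either writes $\lambda$ on $\ltimes$ or has two nonempty outputs with different first symbols.

## 6 Discussion

Theorem 1 contains BM's Theorem 3, and the proof is shorter in three ways.

- **No preliminary theory of tiers.** Closure under union, the canonical tier, and the refutability of larger sets (BM, Lemmas 4 and 5) are not used. The learner keeps every 2-tier and stops only at a 2-tier, which proves in passing that a largest one exists.
- **One lemma for both stages.** Lemma 3 replaces the analysis of the seed in BM's Lemmas 7 and 8. It also reduces their Lemmas 9 and 10, whose proofs are deferred to Chandlee et al. (2015), to a remark about breadth-first search.
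- **No auxiliary data structure.** The quadratic time bound matches that of Burness and McMullin (2021b), using only passes through the sample.

The lemma-by-lemma comparison is with BM's original proof. For the 2021 algorithm, we compare only the stated bound and its use of a prefix tree transducer.

Two other routes may look shorter, but neither proves this theorem. One could cite the general learner for total subsequential functions (Oncina et al., 1993), but that imports a harder result and produces no tier. One could also try every subset of $\Delta$, but that is a different algorithm, exponential in $\mathtt{card}(\Delta)$.

Two details about supports deserve comment. First, BM assert the conclusion of Lemma 2 for all subsequential functions, but it needs a hypothesis such as (4). Let $\Sigma=\{a\}$, with $f(\lambda)=f(a)=b$ and $f(a^i)=c$ for $i\ge2$. Then $\{\lambda,a\}$ is a support for $\lambda$ and gives the estimate $b$, whereas $f^p(\lambda)=\lambda$.

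Second, a supported string must itself be a sample input. Let $\Sigma=\{a\}$ and let $f(a^i)$ be the first $i$ symbols of $bcbc\cdots$, so that $\{b,c\}$ is a 2-tier. Any sample extends to one with inputs $\lambda,a,\dots,a^j,a^{j+2}$ for some odd $j\ge3$. Without the condition, $a^{j+1}$ is accepted, with $g(a^{j+1})=f(a^{j+2})$. The inputs $a$ and $a^j$ both have label $b$, but their observed contributions for $a$ are $c$ and $cb$. So $b$ is deleted, and the resulting transducer wrongly maps $aa$ to $bb$. Under the weaker test, this function has no characteristic sample.

Finally, the restriction to the last tier symbol matters in two places. Lemma 3 uses that a single step which writes on the tier determines the label. Statement (5) uses that a label is unchanged when other symbols leave the tier. Extending the argument to longer tier suffixes would require replacements for both.

## 7 Conclusion

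We have given a self-contained proof that the OTSL2FIA learns every total OTSL$_2$ function, together with its largest 2-tier, in polynomial time and data. Because steps that write nothing on the tier preserve tails, supports determine the prefix function and one kernel serves every tier hypothesis. These two facts yield the correctness of the whole algorithm. Whether an equally short argument covers partial functions or several tiers is left for future work.

## References

Phillip Burness and Kevin McMullin. 2019. Efficient learning of Output Tier-based Strictly 2-Local functions. In *Proceedings of the 16th Meeting on the Mathematics of Language*, pages 78–90.

Phillip Burness and Kevin McMullin. 2021a. Learning multiple independent tier-based processes. In *Proceedings of the Fifteenth International Conference on Grammatical Inference*, PMLR 153, pages 66–80.

Phillip Burness and Kevin McMullin. 2021b. More efficiently identifying the tiers of strictly 2-local tier-based functions. In *Proceedings of the 17th Meeting on the Mathematics of Language*, pages 38–49.

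Jane Chandlee, Rémi Eyraud, and Jeffrey Heinz. 2014. Learning strictly local subsequential functions. *Transactions of the Association for Computational Linguistics*, 2:491–503.

Jane Chandlee, Rémi Eyraud, and Jeffrey Heinz. 2015. Output strictly local functions. In *Proceedings of the 14th Meeting on the Mathematics of Language*, pages 112–125.

Colin de la Higuera. 1997. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27(2):125–138.

E. Mark Gold. 1967. Language identification in the limit. *Information and Control*, 10:447–474.

Yiding Hao and Dustin Bowers. 2019. Action-sensitive phonological dependencies. In *Proceedings of the 16th Workshop on Computational Research in Phonetics, Phonology, and Morphology*, pages 218–228.

Jeffrey Heinz, Chetan Rawal, and Herbert G. Tanner. 2011. Tier-based strictly local constraints for phonology. In *Proceedings of the 49th Annual Meeting of the Association for Computational Linguistics*, pages 58–64.

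Adam Jardine and Jeffrey Heinz. 2016. Learning tier-based strictly 2-local languages. *Transactions of the Association for Computational Linguistics*, 4:87–98.

Dakotah Lambert and James Rogers. 2020. Tier-based strictly local stringsets: Perspectives from model and automata theory. In *Proceedings of the Society for Computation in Linguistics*, volume 3.

José Oncina, Pedro García, and Enrique Vidal. 1993. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15(5):448–458.
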